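# A sharp speed limit for Stratonovich perturbations of Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Stratonovich noise driven by one scalar Brownian motion can be added to the overdamped Langevin dynamics without changing its invariant measure or its reversibility. This never decreases the spectral gap, and we determine by how much it can increase it. For a noise of strength $\delta$ along a smooth Lipschitz field $g$, the gap is at most $(\pi^2\chi^2+o(1))\,\delta/\log^2\delta$, where $\chi$ is the largest Lyapunov exponent, in absolute value, of the flow of $g$. In every dimension $d\ge3$, and for every potential with regular growth of order at least two, convex or not, we construct a smooth globally Lipschitz field with $\chi>0$ that attains this bound. The optimal rate, including its constant, is therefore independent of the target and of the dimension. The same field optimizes the worst-case asymptotic variance. In dimension two the gap remains bounded.

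## 1. Introduction

Expectations under a Gibbs measure $\mu(dx)=Z^{-1}e^{-V(x)}dx$ on $\mathbb R^d$ are commonly estimated by time averages along a diffusion that preserves $\mu$. The basic choice is the overdamped Langevin dynamics, with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. It converges slowly when $V$ has several wells or several scales, which motivates the search for faster dynamics with the same invariant measure. Throughout, $V$ is smooth, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\pi$ is the usual constant.

Call a vector field $g$ *admissible* if it is smooth, globally Lipschitz and satisfies $\operatorname{div}(ge^{-V})=0$. Its flow $\Phi_t$ preserves $\mu$, and $\mathcal A=g\cdot\nabla$ is skew-symmetric. Adding $g$ to the drift gives the nonreversible samplers of [13, 15]. Abdulle, Pavliotis and Vilmart [1] proposed instead
$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\delta}\,g(X_t)\circ d\beta_t+\sqrt2\,dW_t, \tag{1}$$
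where $\beta$ is a scalar Brownian motion independent of $W$. The generator $\mathcal L_S=\mathcal L+\delta\mathcal A^2$ is symmetric, with spectral gap
$$\lambda_S(\delta)=\inf_{f}\frac{\|\nabla f\|^2+\delta\|\mathcal Af\|^2}{\operatorname{Var}_\mu f}. \tag{2}$$
The infimum is over nonconstant $f\in\mathcal D:=\mathbb R+C_c^\infty(\mathbb R^d)$. Since $g$ grows at most linearly, a cutoff shows that bounded smooth functions may be used as well. The asymptotic variance of a centred observable $f$ is $2\langle f,(-\mathcal L_S)^{-1}f\rangle$. Its supremum over $\|f\|=1$ is $\sigma_*^2(\delta)=2/\lambda_S(\delta)$.

It is shown in [1] that $\lambda_S(\delta)\ge\lambda_S(0)$. Louis, Pavliotis and Vilmart [17] obtained quantitative gains for Gaussian targets, using $g=J\nabla V$ with $J$ skew-symmetric. These fields conserve $V$, so their gap stays bounded as $\delta\to\infty$. This leaves open how much acceleration (1) can deliver, and which property of $g$ governs it.

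More is known about large drifts. Qualitative criteria for unbounded enhancement are given in [2, 5, 21]. Exponential mixing gives polylogarithmic dissipation times [6, 10], and mixing drifts were applied to sampling in [4]. Jiang and Zhang [14] recently constructed a smooth autonomous exponentially mixing flow on $\mathbb T^3$. On a torus, exponential mixing readily implies $\lambda_S(\delta)\ge c\,\delta/\log^2\delta$, with $c$ depending on the mixing rate. That argument gives neither an upper bound nor the constant, and it does not address the tails of a measure on $\mathbb R^d$. The closest result with an exact constant that we know of is the dissipation time of noisy toral automorphisms, computed by Fannjiang and Wołowski [9].

The relevant quantity for (1) turns out to be
$$\chi(g)=\operatorname*{ess\,sup}_{x}\ \limsup_{|t|\to\infty}\frac1{|t|}\log^+\|D\Phi_t(x)\|,\qquad 0\le\chi(g)\le\operatorname{Lip}(g).$$

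**Theorem 1.1 (Speed limit).** *Let $d\ge2$. For every target $\mu$ as above and every admissible $g$,*
$$\limsup_{\delta\to\infty}\frac{\log^2\delta}{\delta}\,\lambda_S(\delta)\le\pi^2\chi(g)^2 .$$

For the converse we assume that all derivatives of $V$ grow at most polynomially and that, for some $p\ge2$ and $c,C>0$,
$$x\cdot\nabla V(x)\ge c|x|^p,\qquad |\nabla^2V(x)|\le C|x|^{p-2}\qquad\text{for large }|x|. \tag{3}$$
We call such potentials *regular*. Nothing is required on compact sets. Examples are Gaussians, finite Gaussian mixtures with a common covariance, and polynomials with a positive definite leading form.

**Theorem 1.2 (The speed limit is attained).** *Let $d\ge3$ and let $V$ be regular. There is an admissible field $g$, independent of $\delta$, such that $\chi(g)>0$ and*
$$\lambda_S(\delta)\sim\pi^2\chi(g)^2\,\frac{\delta}{\log^2\delta}\qquad\text{as }\delta\to\infty .$$

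**Corollary 1.3 (Optimal spectral gap and asymptotic variance).** *Let $V$ be regular. If $d\ge3$, then among admissible fields with $\chi(g)\le1$,*
$$\max_g\ \limsup_{\delta\to\infty}\frac{\log^2\delta}{\delta}\lambda_S(\delta)=\pi^2,\qquad \min_g\ \liminf_{\delta\to\infty}\frac{\delta}{\log^2\delta}\sigma_*^2(\delta)=\frac2{\pi^2},$$
*and one field attains both. If $d=2$, then $\sup_\delta\lambda_S(\delta)<\infty$ for every admissible $g$.*

*Remark 1.* A near-minimizer of (2) has frequency at most $\sqrt\delta$. A hyperbolic flow can carry a function from this frequency down to frequency one and back in time $T=\chi^{-1}\log\delta$. The gap is the first Dirichlet eigenvalue of $-\delta\,\partial_t^2$ on an interval of that length. The main task is to show that no function of frequency $\sqrt\delta$ stays correlated for longer, even if it is concentrated near a zero of $g$ or far in the tails.

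*Remark 2.* The construction uses several known ideas. Blowing a periodic orbit up and down goes back to Fried [11]. MacKay [18] used the suspension of the cat map on the figure-eight knot complement to build a steady mixing flow. Surgery on a suspension flow and torus extensions are used in [14]. The study of such extensions through stable and unstable holonomies is classical; see [7].

*Remark 3.* Theorem 1.2 identifies the optimum of the method but is not an algorithm, since $g$ is built from a transport map for $\mu$. The ratio $\operatorname{Lip}(g)/\chi(g)$, and the size of $\delta$ at which the asymptotics sets in, depend on $V$ and $d$.

## 2. Proof of the main results

We use four standard facts. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(t)=e^{2\pi it}$.

* **(F1)** Let $B$ be a hyperbolic automorphism of $\mathbb T^2$ and let $\kappa$ be smooth and real with mean zero. Under Lebesgue measure, $N^{-1/2}\sum_{j=1}^N\kappa\circ B^j$ converges in law to a centred normal variable of variance $\sum_{j\in\mathbb Z}\int\kappa\,(\kappa\circ B^j)$ [16].
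* **(F2)** Consider the open book whose page is a one-holed torus and whose monodromy is the product of two Dehn twists, of either sign, along curves crossing once. It is diffeomorphic to $S^3$, being a double stabilization of the trivial open book [8].
* **(F3)** If $\xi$ is a chart of $S^n$ centred at $q$, there is a diffeomorphism $\mathsf y:S^n\setminus\{q\}\to\mathbb R^n$ equal to $|\xi|^{-n/2}\,\xi/|\xi|$ near $q$. This is the disc theorem [20], followed by stereographic projection and a radial change of variable.
* **(F4)** Two smooth positive probability densities on $\mathbb R^d$ that agree outside a ball are related by a compactly supported diffeomorphism. This is Moser's argument [19] with a compactly supported primitive.

### 2.1. Proof of Theorem 1.1

Write $\chi=\chi(g)$ and $L=\operatorname{Lip}(g)$. Fix $0<\eta<\min\{1/10,\mu(|x|<1)\}$. Limits are taken as $T\to\infty$.

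*Step 1: an almost invariant function.* Let $D_T(x)=\min_{|t|\le T}|\Phi_tx|^2$. We claim that for $a\in[0,1]$, $h\in(0,1)$ and $T\ge1$,
$$\mu(|D_T-a|\le h)\le CT\sqrt h. \tag{4}$$
Since $d\ge2$, a shell $\{||x|^2-a|\le Ch\}$ has measure $O(h)$. This accounts for the points whose minimum is attained at $t=\pm T$. At an interior minimum $t_0$, the derivative of $|\Phi_tx|^2$ vanishes and its second derivative is bounded for $|t-t_0|\le1$. The orbit therefore stays in such a shell for $|t-t_0|\le\sqrt h$. The mean time spent in the shell during $[-T-1,T+1]$ is $O(Th)$, so Markov's inequality gives (4).

By (4) and $D_T\le|x|^2$, there is $a\in(0,1)$ with $\mu(D_T<a)=\eta$. Take $h=T^{-3}$. Then $\mu(D_T\le a-h)\ge\eta/2$ for large $T$. This set is the union of the images of $\{D_{T/2}\le a-h\}$ under $\Phi_{\pm T/2}$, so $\mu(D_{T/2}\le a-h)\ge\eta/4$. Put
$$\nu=\frac{\pi}{2T},\qquad c(t)=\cos(\nu t)\mathbf 1_{|t|\le T},\qquad F(x)=\sup_{t\in\mathbb R}\ c(t)\min\Big\{1,\frac{(a-|\Phi_tx|^2)_+}{h}\Big\}.$$
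Then $0\le F\le1$, $\|F\|^2\ge\eta/8$ and $\mu(F>0)\le\eta$. In particular $\operatorname{Var}_\mu F\ge(1-\eta)\|F\|^2$.

For $0\le s\le T$ and all $t$ we have $c(t+s)+c(t-s)\ge2\cos(\nu s)c(t)$. Hence $F\circ\Phi_s+F\circ\Phi_{-s}\ge2\cos(\nu s)F$. Multiplying by $F$ and integrating gives
$$\|F\circ\Phi_s-F\|\le\nu s\|F\|. \tag{5}$$

*Step 2: smoothing in space.* Let $\varepsilon=e^{-(\chi+2\eta)T}$. Let $G_T$ be the set of $x$ such that $|\Phi_ty-\Phi_tx|\le e^{-\eta T/2}$ whenever $|y-x|\le\varepsilon$ and $|t|\le T$. We show that $\mu(G_T)\to1$. Set
$$\psi(x)=\Big(\frac1\tau\sup_{|y-x|\le r}\log^+\|D\Phi_\tau(y)\|-\chi\Big)_+\le L .$$
Given $\eta'>0$, dominated convergence gives $\int\psi\,d\mu\le\eta\eta'$ if we choose first $\tau$ large and then $r$ small. Let $n=\lfloor T/\tau\rfloor$. Outside a set of measure $\eta'$ we have $\sum_{j<n}\psi(\Phi_{j\tau}x)\le\eta n$. For such $x$ and large $T$, induction on $j\le n$ gives
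$$|\Phi_{j\tau}y-\Phi_{j\tau}x|\le\varepsilon e^{(\chi+\eta)T}=e^{-\eta T}\le r .$$
Intermediate times cost a factor $e^{L\tau}$, and negative times are treated in the same way. Since $\eta'$ is arbitrary, $\mu(G_T)\to1$.

For $x\in G_T$ and $|y-x|\le\varepsilon$ we have $|F(y)-F(x)|\le2T^3e^{-\eta T/2}$. The mollification $F_\varepsilon$ of $F$ at scale $\varepsilon$ therefore satisfies $\|F_\varepsilon-F\|\to0$ and $|\nabla F_\varepsilon|\le C/\varepsilon$.

*Step 3: smoothing in time.* Let $s=\eta T$ and $f=s^{-1}\int_0^sF_\varepsilon\circ\Phi_t\,dt$, so that $\mathcal Af=(F_\varepsilon\circ\Phi_s-F_\varepsilon)/s$. By (5), for large $T$,
$$\|\mathcal Af\|\le(1+o(1))\nu\|F\|,\qquad\|f-F\|\le2\eta\|F\|,\qquad|\nabla f|\le Ce^{(\chi+(2+L)\eta)T}.$$
In particular $\operatorname{Var}_\mu f\ge(1-3\eta)^2\|F\|^2$. Choose $T=\log\delta/(2\chi+2(3+L)\eta)$. Then $\|\nabla f\|^2\le C\delta e^{-2\eta T}=o(\delta/T^2)$, and (2) gives
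$$\lambda_S(\delta)\le\frac{1+o(1)}{(1-3\eta)^2}\,\pi^2\big(\chi+(3+L)\eta\big)^2\frac{\delta}{\log^2\delta}.$$
Letting $\eta\to0$ completes the proof. ∎

### 2.2. A model map and its decorrelation time

Let $B=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with orthonormal eigenvectors $e_\pm$ and eigenvalues $\Lambda^{\pm1}$, where $\Lambda>1$. Put $\chi_0=\log\Lambda$. We write $z_\pm=z\cdot e_\pm$ and $\partial_\pm=e_\pm\cdot\nabla$. For $l\in\mathbb Z^2\setminus\{0\}$,
$$|l_+l_-|=|l_1^2-l_1l_2-l_2^2|/\sqrt5\ge1/\sqrt5. \tag{6}$$

Let $m=d-3$. Choose $m$ distinct periodic orbits of $B$ other than $\{0\}$. Choose a smooth $r:\mathbb T^2\to\mathbb R^m$ that vanishes near $0$ and equals the $i$th basis vector on the $i$th orbit. On $\mathbb T^2\times\mathbb T^m$ define
$$\mathcal T(z,\phi)=(Bz,\phi+r(z)).$$
With $r_j=r\circ B^j$, its stable and unstable holonomies are
$$h^-_a(z,\phi)=\Big(z+ae_-,\ \phi+\sum_{j\ge0}\big[r_j(z)-r_j(z+ae_-)\big]\Big),$$
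$$h^+_b(z,\phi)=\Big(z+be_+,\ \phi+\sum_{j<0}\big[r_j(z+be_+)-r_j(z)\big]\Big).$$
These are measure-preserving flows whose orbits have bounded speed. They satisfy
$$\mathcal T^n\circ h_a^-=h^-_{\Lambda^{-n}a}\circ\mathcal T^n,\qquad\mathcal T^{-n}\circ h_b^+=h^+_{\Lambda^{-n}b}\circ\mathcal T^{-n}. \tag{7}$$
The maps $h_b^+\circ h_a^-$ and $h_a^-\circ h_b^+$ differ by the translation of $\phi$ by
$$\Delta_{a,b}(z)=\sum_{j\in\mathbb Z}\big[r_j(z+ae_-+be_+)-r_j(z+ae_-)-r_j(z+be_+)+r_j(z)\big].$$
Put $\kappa=\partial_+\partial_-r$ and $S_N=\sum_{j=1}^N\kappa\circ B^{-j}$. The next lemma is needed only when $m\ge1$.

**Lemma 2.1.**

(a) *$S_N/\sqrt N$ converges in law to a nondegenerate Gaussian vector.*

(b) *Uniformly in $z$, $|b|\le1$ and $0\le a\le\Lambda^{-N}$, we have $\Delta_{a,b}(z)=ab\,S_N(z)+O(\Lambda^{-N})$.*

(c) *For fixed $0<|b|\le1$, we have $\sup_z\big|\int_0^1\mathrm e(k\cdot\Delta_{a,b}(z))\,da\big|\to0$ as $|k|\to\infty$.*

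*Proof.* (a) By (F1), the limiting variance in a direction $k\in\mathbb R^m$ is $\sum_O|\sum_{l\in O}k\cdot\hat\kappa(l)|^2$, where $O$ runs over the $B$-orbits in $\mathbb Z^2\setminus\{0\}$. Here $\hat\kappa(l)=-4\pi^2l_+l_-\hat r(l)$, and $l_+l_-$ is a nonzero constant on each $O$. If the variance vanishes, then $\sum_{l\in O}k\cdot\hat r(l)=0$ for every $O$.

The Fourier coefficients of a $B$-invariant probability measure are constant on each $O$. So $k\cdot r$ has the same integral against all such measures. Comparing the fixed point $0$ with the $i$th periodic orbit gives $k_i=0$.

(b) The $j$th term of $\Delta_{a,b}$ is $O(a\Lambda^{-j})$ for $j\ge0$ and $O(\Lambda^j)$ for $j<-N$. Since $\partial_+\partial_-r_j=\kappa\circ B^j$, for $-N\le j<0$ it equals $ab\,[\kappa(B^jz)+O(\Lambda^j+\Lambda^{-j-N})]$. Summing over $j$ proves (b).

(c) Let $N$ be the least positive integer with $|k|\Lambda^{-N}\le N^{-1/4}$. Then $N\to\infty$ and $|k|\Lambda^{-N}\ge N^{-1/4}/\Lambda$. We have $\Delta_{a+a',b}(z)=\Delta_{a,b}(z)+\Delta_{a',b}(z+ae_-)$. Averaging over shifts $a'\in[0,\Lambda^{-N}]$ and using (b), we bound the integral in (c) by
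$$\int_0^1\Big|\Lambda^N\int_0^{\Lambda^{-N}}\mathrm e\big(a'b\,k\cdot S_N(z+ae_-)\big)\,da'\Big|\,da+O(N^{-1/4}).$$
The integrand is $O(|b|^{-1}N^{-1/8})$ unless $|k\cdot S_N(z+ae_-)|\le|k|N^{3/8}$.

The function $S_N$ varies by $O(1)$ along unit segments in the direction $e_+$. The measure of the exceptional $a$ is therefore at most a constant times the area of $\{|k\cdot S_N|\le2|k|N^{3/8}\}$, for every $z$. By (a) and compactness of the set of directions $k/|k|$, this area tends to zero. ∎

For functions on $\mathbb T^{2+m}$, with Lebesgue measure, put $\|F\|_R^2=\|F\|_2^2+R^{-2}\|\nabla F\|_2^2$.

**Proposition 2.2.** *Let $R\ge1$ and $n\geq 1$ vary so that $R\Lambda^{-n/2}\to0$. Then $\int(F\circ\mathcal T^n)\,\overline G\to0$, uniformly over mean-zero $F,G$ with $\|F\|_R,\|G\|_R\le1$.*

*Proof.* Scalar products in this proof are those of $L^2(\mathbb T^{2+m})$. The spaces $H_k=\{F(z)\mathrm e(k\cdot\phi)\}$, $k\in\mathbb Z^m$, are invariant under $\mathcal T$ and $h^\pm$. They are mutually orthogonal for both norms. By the Cauchy–Schwarz inequality it suffices to treat sequences $F,G\in H_k$. Passing to a subsequence, we may assume that $k$ is constant or that $|k|\to\infty$.

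Put $F'=F\circ\mathcal T^{\lfloor n/2\rfloor}$ and $G'=G\circ\mathcal T^{-\lceil n/2\rceil}$. We must show that $\langle F',G'\rangle\to0$. By (7),
$$\|F'\circ h_a^--F'\|_2+\|G'\circ h_a^+-G'\|_2\le C|a|R\Lambda^{-n/2}\to0. \tag{8}$$
Let $\Pi^\pm F=\int_0^1F\circ h_a^\pm\,da$.

*Case $|k|\to\infty$.* On $H_k$ we have
$$F\circ h_b^+\circ h_a^-=\mathrm e(k\cdot\Delta_{a,b})\,F\circ h_a^-\circ h_b^+. \tag{9}$$
Compose both entries of $\langle F'\circ h_b^+,F'\rangle$ with $h_a^-$. By (8) and (9), uniformly in $a\in[0,1]$,
$$\langle F'\circ h_b^+,F'\rangle=\langle\mathrm e(k\cdot\Delta_{a,b})F'\circ h_b^+,F'\rangle+o(1).$$
Averaging in $a$ and applying Lemma 2.1(c), we find that the left side tends to zero for $0<|b|\le1$. By dominated convergence $\|\Pi^+F'\|_2\to0$. By (8), $\langle F',G'\rangle=\langle\Pi^+F',G'\rangle+o(1)\to0$.

*Case $k$ constant.* By (8), $\langle F',G'\rangle=\langle\Pi^+\Pi^-F',G'\rangle+o(1)$. On $H_k\simeq L^2(\mathbb T^2)$ the operator $\Pi^+\Pi^-$ has a bounded kernel, so it is compact. It thus suffices to show that every weak limit $F_*$ of $F'$ vanishes. By (8), $F_*$ is $h^-$-invariant.

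If $F_1,F_2\in H_k$ are $h^-$-invariant, then $F_1\overline{F_2}$ is invariant under an irrational linear flow, hence constant. So the invariant functions in $H_k$ have constant modulus and form a space of dimension at most one. For $k=0$ they are the constants, and $F_*=0$ because its mean is zero.

Suppose $k\ne0$ and $F_*\ne0$. By (7) the invariant space is preserved by $\mathcal T$, so $F_*$ is an eigenfunction of $\mathcal T$. Then, for every $j$,
$$\|F_*\circ h_b^+-F_*\|_2=\|F_*\circ h^+_{\Lambda^{-j}b}-F_*\|_2 .$$
Letting $j\to\infty$ shows that $F_*$ is also $h^+$-invariant. Now (9) and continuity give $k\cdot\Delta_{a,b}\equiv0$. By Lemma 2.1(b), $k\cdot S_N$ is bounded, which contradicts Lemma 2.1(a). ∎

### 2.3. Construction of the perturbation

Let $M=\mathbb T^2\times[0,1]/\{(z,1)\sim(Bz,0)\}$, with coordinates $(z,\sigma)$ and volume $dz\,d\sigma$. Let $\Gamma=\{z=0\}$. Fix a smooth function $\gamma$ on $[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. On $M\times\mathbb T^m$, with last coordinate $\alpha$, consider the volume-preserving field
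$$\mathcal X=\partial_\sigma+\gamma'(\sigma)\,r(z)\cdot\partial_\alpha .$$
In the coordinate $\phi=\alpha-\gamma(\sigma)r(z)$ it equals $\partial_\sigma$. Its time-$n$ map is $(z,\phi,\sigma)\mapsto(\mathcal T^n(z,\phi),\sigma)$.

We first replace $M$ by a sphere. Near $\Gamma$ use the coordinates $\sigma\in\mathbb T$ and
$$\zeta=(\zeta_+,\zeta_-)=(\Lambda^\sigma z_+,\Lambda^{-\sigma}z_-)=|\zeta|(\cos\theta,\sin\theta),\qquad|\zeta|<1/10.$$
Put $w=|\zeta|\,\mathrm e(\sigma)\in\mathbb C$. Remove $\Gamma$ and add the circle $\{w=0\}$, with $(w,\theta)$ as smooth coordinates. The volume becomes $(2\pi)^{-1}d^2w\,d\theta$, and $\partial_\sigma$ becomes
$$\dot w=(\chi_0\cos2\theta+2\pi i)w,\qquad\dot\theta=-\chi_0\sin2\theta .$$
Both are smooth on the new manifold.

This manifold is $S^3$. Indeed, it is obtained by surgery on $\Gamma$ with the framing $e_+$. Let $u$ be a smooth function with $u(s+1)=u(s)+1$ and $u=0$ near $0$. Put $u_t(s)=(1-t)u(s)+ts$. Let $B_t$ be the shear $z_2\mapsto z_2+u_t(z_1)$ followed by the shear $z_1\mapsto z_1+u_t(z_2)$. Each $B_t$ fixes $0$, we have $B_1=B$, and
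$$DB_t(0)=I+t\begin{pmatrix}t&1\\1&0\end{pmatrix}.$$
These matrices have an eigenvector with positive eigenvalue that depends continuously on $t\in[0,1]$ and equals $e_+$ at $t=1$. So the surgered manifold does not depend on $t$. The map $B_0$ is the identity near $0$ and is a product of two Dehn twists along curves crossing once. For $t=0$ the surgery therefore gives the open book of (F2).

Let $P\subset S^3$ consist of the two zeros $\{w=0,\ \theta\in\{0,\pi\}\}$. At each of them use the chart
$$\xi=(\xi_1,\xi')=(\tan\theta,\ w\cos\theta)\in\mathbb R\times\mathbb C.$$
In this chart the volume has constant density and the field is linear:
$$\dot\xi_1=-2\chi_0\xi_1,\qquad\dot\xi'=(\chi_0+2\pi i)\xi' .$$
Fix a smooth metric on $S^3$ and let $\varrho=\min\{1,\operatorname{dist}(\cdot,P)\}$.

**Proposition 2.3.** *Let $V$ be regular. There is a diffeomorphism $\Theta$ from $(S^3\setminus P)\times\mathbb T^m$ onto an open subset of $\mathbb R^d$ of full measure that carries the volume to $\mu$, and such that $\Theta_*\mathcal X$ extends to an admissible field $g$. Moreover, for $x=\Theta(y,\alpha)$ and $v\in T_yS^3$,*
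$$|D\Theta\,(v,0)|\le C(1+|x|)\frac{|v|}{\varrho(y)},\qquad|x|^2\le C\log\frac2{\varrho(y)}. \tag{10}$$

*Proof. Step 1: from $S^3$ to $S^d$.* For $3\le n\le d$ we construct a diffeomorphism $\Theta_n$ from $(S^3\setminus P)\times\mathbb T^{n-3}$ onto an open subset of $S^n$ of full measure, and two points $q,q'$ outside its image, with the following properties.

1. The volume extends to a smooth positive density on $S^n$, and $\partial_\sigma$, taken at fixed $\alpha$, extends to a smooth field.
2. At $q$ and at $q'$ there is a chart in which this density is constant and this field is linear.
3. The distance $\varrho_n$ from $\Theta_n(y,\alpha)$ to $\{q,q'\}$ satisfies $\varrho_n\ge c\varrho(y)$, and $|D\Theta_n(v,0)|\le C\varrho_n|v|/\varrho(y)$.

For $n=3$ take the inclusion and $\{q,q'\}=P$. Given $\Theta_n$, let $\xi$ be the chart at $q$, in which the field is $\dot\xi=E\xi$, and take $\mathsf y$ from (F3). The map
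$$\iota(x,\alpha')=\frac{(\mathsf y(x),\mathrm e(\alpha'))}{\sqrt{1+|\mathsf y(x)|^2}}$$
is a diffeomorphism from $(S^n\setminus\{q\})\times\mathbb T$ onto $S^{n+1}\setminus(S^{n-1}\times\{0\})$, where $S^{n+1}\subset\mathbb R^n\times\mathbb C$. For $x$ near $q$ it equals $(\omega,\tilde w)/\sqrt{1+|\tilde w|^2}$, with
$$\omega=\xi/|\xi|,\qquad\tilde w=|\xi|^{n/2}\mathrm e(\alpha').$$
Thus $(\omega,\tilde w)$ are smooth coordinates near the missing sphere. In them the volume is a constant multiple of $d\omega\,d^2\tilde w$, and the field is
$$\dot\omega=E\omega-(\omega\cdot E\omega)\omega,\qquad\dot{\tilde w}=\tfrac n2(\omega\cdot E\omega)\tilde w. \tag{11}$$

Set $\Theta_{n+1}=\iota\circ(\Theta_n\times\mathrm{id})$, so that property 1 holds. As new marked points take $\iota(q',0)$ and $\iota(q',1/2)$. Product charts give property 2. Property 3 is inherited away from $q$, where $\iota$ is bi-Lipschitz. Near $q$, the distance $\varrho_{n+1}$ is bounded below and $\iota$ stretches vectors tangent to $S^n$ by at most $C/|\xi|$, so property 3 holds there too.

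The remaining part $\gamma'r\cdot\partial_\alpha$ of $\mathcal X$ has compact support in $(M\setminus\Gamma)\times\mathbb T^m$. Hence $\mathcal X$ also extends smoothly to $S^d$ and is linear near $q$.

*Step 2: from $S^d\setminus\{q\}$ to $\mathbb R^d$.* Let $\xi$ now be the chart of $S^d$ at $q$. Write $x=e^\tau\omega$ with $|\omega|=1$, and set
$$U(\tau,\omega)=V(e^\tau\omega)-d\cdot\tau,\qquad e^{-Y(\tau,\omega)}=c_0\int_0^\infty e^{-U(\tau+t,\omega)}\,dt .$$
The function $Y$ is smooth, by the polynomial growth of the derivatives of $V$. For a suitable constant $c_0$, the map $x\mapsto\xi=e^{-Y/d}\omega$ carries $\mu$ to the volume near infinity, because it matches tail masses along each ray.

Let $D$ denote derivatives in $(\tau,\omega)$. By (3), for large $\tau$ we have $\partial_\tau U\ge ce^{p\tau}$ and $|DU|+|D^2U|\le Ce^{p\tau}$. Give $t\geq0$ the law proportional to $e^{-U(\tau+t,\omega)}dt$. It is stochastically dominated by the exponential law of rate $ce^{p\tau}$. With $U$ evaluated at $(\tau+t,\omega)$,
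$$DY=\mathbb E\,DU,\qquad D^2Y=\mathbb E\,D^2U-\operatorname{Cov}(DU),$$
and $|\operatorname{Cov}(DU)|\le Ce^{2p\tau}\,\mathbb E[t^2e^{2pt}]\le C$. Consequently, for large $\tau$,
$$Y\ge ce^{p\tau},\qquad\partial_\tau Y\ge ce^{p\tau},\qquad|DY|+|D^2Y|\le Ce^{p\tau}. \tag{12}$$

In the coordinate $\mathsf y$ of (F3), our map is $x\mapsto e^{Y/2}\omega$. It is increasing along rays, and $e^{Y/2}\ge|x|$ for large $|x|$. Interpolating with the identity by a nondecreasing radial cutoff extends it to a diffeomorphism $\mathbb R^d\to S^d\setminus\{q\}$. By (F4) we may correct it on a compact set so that it carries $\mu$ to the volume. Call the result $\Psi$. Put $\Theta=\Psi^{-1}\circ\Theta_d$, and let $g$ be the pull-back of $\mathcal X$ by $\Psi$.

The field $g$ is smooth and preserves $\mu$. Near infinity, $\dot\omega$ is given by (11), and
$$g=e^\tau(\dot\tau\,\omega+\dot\omega),\qquad\dot\tau=\frac{\dot Y-\partial_\omega Y\cdot\dot\omega}{\partial_\tau Y},\qquad\dot Y=-d\,(\omega\cdot E\omega).$$
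By (12), $\dot\tau$ and $\dot\omega$ are bounded together with their first derivatives in $(\tau,\omega)$. Hence $\nabla g$ is bounded.

The first two formulas in the last display hold for any tangent vector. They show that a vector of length at most $|\xi|$ at $\xi$ corresponds to a vector of length at most $C|x|$. By (12) we also have $|x|^p\le C\log(1/|\xi|)$. Together with property 3, these bounds give (10). ∎

### 2.4. The decorrelation time on $\mathbb R^d$

From now on $g$ is the field of Proposition 2.3. We read functions on $\mathbb R^d$ in the coordinates $(z,\phi,\sigma)$, while $\nabla f$ remains the Euclidean gradient. Let $\bar f(\sigma)=\int f\,dz\,d\phi$.

Integration by parts gives $\int(x\cdot\nabla V-d)f^2d\mu=2\int f\,x\cdot\nabla f\,d\mu$. With (3), this yields
$$\|(1+|x|)f\|\le C(\|f\|+\|\nabla f\|),\qquad f\in\mathcal D. \tag{13}$$

**Proposition 2.4.** *Let $f=f_R\in\mathcal D$ satisfy $\|f\|\le1$ and $\|\nabla f\|\le R$. Let $n=n_R\ge1$ be integers such that $\sqrt n\,\Lambda^{-n/2}R\to0$ as $R\to\infty$. Then*
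$$\langle f\circ\Phi_n,f\rangle-\|\bar f\|^2\to0 .$$

*Proof.* Fix $\eta>0$ and let $\mathcal B=\{|z_+|,|z_-|\le\eta\}\subset\mathbb T^2$. We take $\eta$ so small that $r$ vanishes near $\mathcal B$ and that $|\zeta|<1/20$ over $\mathcal B$. Constants $C$ may depend on $\eta$.

*Step 1: both endpoints away from $\Gamma$.* Let $\psi:\mathbb T^2\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ outside $\mathcal B$. The derivative of $\Theta$ is bounded over the support of $\psi$, so $\int_0^1\|\psi f(\cdot,\sigma)\|_R^2\,d\sigma\le C$. Proposition 2.2, applied for each $\sigma$, gives
$$\langle(\psi f)\circ\Phi_n,\psi f\rangle-\|\overline{\psi f}\|^2\to0 .$$
Also $\|\overline{\psi f}-\bar f\|\le|\mathcal B|^{1/2}=2\eta$. It remains to bound the integral of $|f|\,|f\circ\Phi_n|$ over $\{z\in\mathcal B\}\cup\{B^nz\in\mathcal B\}$.

Let $\Sigma_\pm=\{z\in\mathcal B:|z_\pm|<\frac14\Lambda^{-n/2}\}$. The set in question is covered by
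$$E_1=\{z\notin\Sigma_+,\ B^nz\in\mathcal B\},\quad E_2=\{z\in\mathcal B,\ B^nz\notin\Sigma_-\},\quad E_3=\{z\in\Sigma_+,\ B^nz\in\Sigma_-\}.$$

*Step 2: the sets $E_1$ and $E_2$.* In the coordinates $(w,\theta)$,
$$z_+\partial_+=\cos^2\theta\;w\cdot\partial_w-\sin\theta\cos\theta\,\partial_\theta,\qquad z_-\partial_-=w\cdot\partial_w-z_+\partial_+ .$$
These fields are smooth and vanish on $P$, so their length is $O(\varrho)$. Moreover $\varrho\ge c|z_\pm|$. By (10),
$$|\partial_\pm f|\le C\,\frac{\log^{1/2}(2/|z_\pm|)}{|z_\pm|}\,|\nabla f|\quad(z\in\mathcal B),\qquad|\partial_\pm f|\le C|\nabla f|\quad(z\notin\mathcal B). \tag{14}$$

Let $I$ be a segment of length $\frac12\Lambda^{-n}$ in the direction $e_+$, at fixed $(\phi,\sigma)$. Its image under $B^n$ has length $\frac12$, so it meets at most one lattice translate of $\mathcal B$. Hence $|I\cap E_1|\le4\eta|I|$, and
$$\int_{I\cap E_1}f^2\le4\eta|I|\sup_If^2\le4\eta\Big(\int_If^2+|I|\int_I|\partial_+(f^2)|\Big).$$
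If $I$ meets $E_1$ and $n$ is large, then $|z_+|\ge\frac18\Lambda^{-n/2}$ on $I\cap\mathcal B$. By (14), $|\partial_+f|\le C\sqrt n\,\Lambda^{n/2}|\nabla f|$ on $I$. Integrating over all translates of $I$ and over $(\phi,\sigma)$, we obtain
$$\int_{E_1}f^2\,d\mu\le4\eta\big(1+C\sqrt n\,\Lambda^{-n/2}R\big)=4\eta+o(1).$$
The same argument with $B^{-1}$ and $e_-$ gives $\int_{E_2}(f\circ\Phi_n)^2d\mu\le4\eta+o(1)$.

*Step 3: the set $E_3$.* Let $z\in\Sigma_+$ and let $z'\in\Sigma_-$ represent $B^nz$. The lattice vector $l=B^nz-z'$ satisfies $|l_+|\le\frac12\Lambda^{n/2}$ and $|l_-|\le\frac12\Lambda^{-n/2}$. By (6), $l=0$. Near the circle $\{w=0\}$, consider
$$Q=\frac{|\zeta_-|}{\zeta_+^2}=\frac{|\sin\theta|}{|w|\cos^2\theta},$$
which equals $|\xi_1|/|\xi'|$ in the charts at $P$. Since $l=0$, on $E_3$ we have $Q\circ\Phi_n=\Lambda^{-3n}Q\le R^{-6}Q$ for large $R$. So, for almost every point of $E_3$, either the point or its image under $\Phi_n$ lies over
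$$\mathcal Z=\{|w|\le1/20\}\cap\big(\{Q\ge R^{7/2}\}\cup\{Q\le R^{-5/2}\}\big).$$

Let $F(y)=\int f^2(y,\alpha)\,d\alpha$ on $S^3\setminus P$. We show that $\int_{\mathcal Z}F\to0$. By (10) and (13),
$$\int\varrho\,|dF|\le C\int(1+|x|)|f||\nabla f|\,d\mu\le CR^2 .$$
On any fixed compact subset of $S^3\setminus P$ we have the better bound $\int|dF|\le CR$. We use the elementary trace inequality: the integral of a function over an $\varepsilon$-neighbourhood of a compact piece of smooth hypersurface is at most $C\varepsilon$ times its $W^{1,1}$ norm on a fixed neighbourhood.

Take small fixed coordinate balls around the two points of $P$. In them, $\mathcal Z$ meets each sphere $|\xi|=\mathrm{const}$ within angular distance $CR^{-5/2}$ of the great circles $\{\xi_1=0\}$ and $\{\operatorname{Re}\xi'=0\}$. Apply the trace inequality on each sphere and integrate in the radius. The contribution of these balls is at most
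$$CR^{-5/2}\int(F+\varrho|dF|)\le CR^{-1/2}.$$
Outside the balls, one of $|\sin\theta|$, $|\cos\theta|$, $|\operatorname{Re}w|$ is at most $R^{-7/6}$ at each point of $\mathcal Z$. The contribution there is at most $CR^{-7/6}R$. Thus $\int_{\mathcal Z}F\to0$.

By the Cauchy–Schwarz inequality on $E_1$, $E_2$ and $E_3$,
$$\limsup_{R\to\infty}\big|\langle f\circ\Phi_n,f\rangle-\|\bar f\|^2\big|\le4\eta+4\sqrt\eta .$$
Letting $\eta\to0$ completes the proof. ∎

### 2.5. Proofs of Theorem 1.2 and Corollary 1.3

The constant $\pi^2$ comes from an extremal problem solved by Bohman [3]. We include the short proof.

**Lemma 2.5.** *Let $\mathfrak m$ be a probability measure on $\mathbb R$ with finite second moment. If its characteristic function $K$ vanishes for $|t|>1$, then $\int s^2\,\mathfrak m(ds)\ge\pi^2$.*

*Proof.* The function $K$ is $C^2$, so $K$ and $K''$ vanish at all nonzero integers. The function $\tilde K(t)=\sum_j(-1)^jK(t+j)$ has a Fourier series with frequencies $s_l=(2l+1)\pi$. Its coefficients are $c_l=\int_{\mathbb R}K(t)e^{-is_lt}dt\ge0$. By Fejér's theorem, $\sum c_l=\tilde K(0)=1$ and
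$$-K''(0)=-\tilde K''(0)=\sum_l c_ls_l^2\ge\pi^2 .\qquad∎$$

*Proof of Theorem 1.2.* We first check that $\chi(g)\le\chi_0$. In the model, $\|D\mathcal T^n\|\le C\Lambda^{|n|}$. By the Furstenberg–Kesten theorem [12], $|t|^{-1}\log\|D\Phi_t(x)\|$ has limits as $t\to\pm\infty$ for almost every $x$. By Poincaré recurrence, these limits can be computed along returns to a compact subset of $(M\setminus\Gamma)\times\mathbb T^m$. There $D\Theta$ and its inverse are bounded, so the limits are at most $\chi_0$.

In view of Theorem 1.1, it now suffices to prove
$$\liminf_{\delta\to\infty}\frac{\log^2\delta}{\delta}\lambda_S(\delta)\ge\pi^2\chi_0^2, \tag{15}$$
which also forces $\chi(g)=\chi_0$.

Take a sequence $\delta\to\infty$ realizing the lower limit. Choose $f=f_\delta\in\mathcal D$ with mean zero, $\|f\|=1$ and
$$\|\nabla f\|^2+\delta\|\mathcal Af\|^2\le\lambda_S(\delta)+1 .$$
Put $R=\sqrt\delta$ and $T=\chi_0^{-1}\log\delta$. By Theorem 1.1, $\|\nabla f\|\le R$ for large $\delta$, and $T\|\mathcal Af\|$ is bounded. The function $\bar f$ is periodic with mean zero and has derivative $\overline{\mathcal Af}$. Hence $\|\bar f\|\le\|\mathcal Af\|\to0$.

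By the spectral theorem, $K_\delta(t)=\langle f\circ\Phi_{tT},f\rangle$ is the characteristic function of a probability measure $\mathfrak m_\delta$ with second moment $T^2\|\mathcal Af\|^2$. Along a subsequence, $\mathfrak m_\delta$ converges weakly to a probability measure $\mathfrak m$, and
$$\int s^2\,\mathfrak m(ds)\le\liminf T^2\|\mathcal Af\|^2\le\lim\frac{T^2\lambda_S(\delta)}{\delta}.$$

Fix $t>1$ and let $n=\lfloor tT\rfloor$. Then $\Lambda^n\ge\delta^t/\Lambda$, so Proposition 2.4 gives $\langle f\circ\Phi_n,f\rangle\to0$. This quantity differs from $K_\delta(t)$ by at most $\|\mathcal Af\|$. Since $K_\delta$ is even, the characteristic function of $\mathfrak m$ vanishes for $|t|>1$. Lemma 2.5 now gives (15). ∎

*Proof of Corollary 1.3.* Replacing $g$ by $cg$ with $c>0$ multiplies $\chi(g)$ by $c$ and amounts to replacing $\delta$ by $c^2\delta$. For $d\ge3$ the claim therefore follows from Theorems 1.1 and 1.2 and from $\sigma_*^2=2/\lambda_S$.

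For $d=2$ and $g\ne0$, write $ge^{-V}=\nabla^\perp\psi$. The function $f=\arctan\psi$ is bounded, smooth and nonconstant. It satisfies $\mathcal Af=0$, and $\|\nabla f\|<\infty$ by (3). Inserting it in (2) bounds $\lambda_S(\delta)$ independently of $\delta$. The case $g=0$ is trivial. ∎

## 3. An explicit example

The interval of Remark 1 can be seen directly on the compact model $M$. This illustration is not used in the proofs. Take $g=\partial_\sigma$, the uniform target, and the metric $d\sigma^2+\Lambda^{2\sigma}dz_+^2+\Lambda^{-2\sigma}dz_-^2$. For $l\in\mathbb Z^2\setminus\{0\}$, consider functions of the form
$$f(z,\sigma)=\sum_{j\in\mathbb Z}a(\sigma+j)\,\mathrm e(l\cdot B^{-j}z).$$
After a translation of the variable, $-\mathcal L_S$ acts on the profile $a$ as
$$-(1+\delta)\frac{d^2}{dt^2}+8\pi^2|l_+l_-|\cosh(2\chi_0t).$$
For fixed $l$ and large $\delta$, the potential acts as a pair of walls at $|t|\approx\log\delta/(2\chi_0)$. The lowest eigenvalue is then asymptotic to $\pi^2\chi_0^2\,\delta/\log^2\delta$. Theorem 1.1 shows that no admissible field with the same exponent does better. Theorem 1.2 shows that this value is reached for every regular target on $\mathbb R^d$ with $d\ge3$.
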